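# THE ORDER OF PROBLEMS MATTERS. LIMITS OF A MODEL OF CONTEMPLATION AND INTUITION.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Rubinchik model a decision maker as a machine that chooses between thinking and impulse by reinforcement. For long memory they compute its frequency of thinking from average payoffs and derive four comparative statics. Their problems arrive independently. We ask how far the results extend to other stationary ergodic environments.

Any nonzero autocorrelation, at any lag, makes their formula wrong for some agent. A two-state Markov chain can reverse each of the four comparative statics. With more states any pattern is possible: for almost every finite population from a suitable open set of payoff parameters, a single Markov environment brings every agent's frequency of thinking close to its own arbitrary target. The last two constructions use nearly deterministic agents who meet the original conditions on parameters. Yet independence is not necessary. There is a perfectly predictable environment in which the formula is exact for all generic agents predicted to use both regimes.

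J.E.L. *Classification numbers.* D01, D83.

Keywords: two-system decision making, serial dependence, comparative statics, discontinuous stochastic approximation.

## 1. Conceptual motivation and related research

We want to know how much of a prediction about thinking survives when the same problems come in a different order. Why should order matter? A pupil with a long memory averages over thousands of exercises, so one expects only the proportion of hard ones to count.

Cho and Rubinchik (2017), henceforth CR, offer a model in which this expectation can be tested. Their agent remembers the discounted payoffs of a cognitive and an impulsive unit, and uses the one with the better record after an adjustment for inhibition. They predict more thinking when inhibition is stronger and when thinking is cheaper. For an agent who is alert enough, they also predict more thinking when the reward for a novel problem is larger or the loss smaller. They describe the environment as stationary Markov, but in their formal model the problems are independent.

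The expectation turns out to be wrong. An agent who uses both units stays close to indifference between them. His next choice is therefore sensitive to the last few problems, however long his memory is. If those problems help to predict the next one, the two units are judged on different samples.

We prove that this effect defeats CR's formula whenever problems are correlated (theorem 1). It can reverse their comparative statics (proposition 2) or, for nearly deterministic agents, replace them with an arbitrary pattern (theorem 2, the main result). We also show that some very strong forms of dependence leave the formula intact (theorem 3).

### 1.1. Related research.

1.1.1. *Averaging with dependent noise.* For smooth updates, dependent noise can be replaced by its mean (Kushner and Yin, 1997). With Markov noise the resulting bias is of the order of the step size (Allmeier and Gast, 2024). Discontinuous updates lead to differential inclusions, see Nguyen and Yin (2023) and Borkar and Shah (2023).

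The closest general result is that of Yaji and Bhatnagar (2018), who average a set-valued drift over Markov noise, with decreasing steps. For CR's machine their inclusion permits a different mixture of regimes for each kind of problem. It bounds what may happen but does not say which mixtures occur.

That behavior at a discontinuity depends on a fast process, and not only on means, is known from loss networks (Hunt and Kurtz, 1994). Yamagami et al. (2026) find an effect of autocorrelation in a different threshold learner. Our contribution is to establish how far the effect reaches in CR's machine.

1.1.2. *Borrowed tools.* Our bound on the memory is the argument of Loynes (1962). The benchmark agent imitates the win-stay, lose-shift rule of Robbins (1952). The maps in sections 4 and 5 are relatives of double rotations (Suzuki et al., 2005). Gorodetski and Kleptsyn (2016) showed that random double rotations bring typical orbits together. We need a deterministic version that handles all starting points and many agents at once.

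Section 6 uses the reduction of sample spaces under linear constraints (Koller and Megiddo, 1994) and category arguments like those of Parthasarathy (1961) and Sigmund (1970). A precedent for dependent processes with the counts of independent ones is Moran (1967).

## 2. The model

### 2.1. The machine.

In period $t$ the problem $\omega_t$ is simple ($m$) or novel ($f$). The memory is $X_t=(C_t,I_t)$, with $X_0$ arbitrary and fixed. The regime is cognitive, $R_t=1$, if $C_t+h\ge I_t$. Otherwise it is impulsive, $R_t=0$. This is one of the tie rules CR allow.

In the cognitive regime the cognitive unit acts. In the impulsive regime the impulsive unit acts, unless the problem is novel and is detected, which has probability $z$. A detected problem goes to the cognitive unit.

| Problem | Cognitive success probability | Impulsive success probability | Payoff on success | Payoff on failure |
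|---|---|---|---|---|
| $m$ | $a$ | $p$ | $r_m$ | $-l_m$ |
| $f$ | $g$ | $b$ | $r_f$ | $-l_f$ |

The cognitive unit pays $\kappa>0$ when it acts, and the idle unit receives zero. If $Z_t$ is the pair of net payoffs, then
$$X_{t+1}=\beta X_t+(1-\beta)Z_t,\qquad 0<\beta<1.$$

An *agent* consists of a payoff vector $\theta=(h,\kappa,r_m,l_m,r_f,l_f)$ and probabilities $a,p,g,b,z\in(0,1)$. Success and detection are decided by five *coins* per period, independent of each other and of the problems. The agent is *generic* if $h$ is not a rational linear combination of the other five coordinates of $\theta$.

Put $y_t=(C_t-I_t+h)/(1-\beta)$. Then
$$y_{t+1}=\beta y_t+\xi_t,\qquad R_t=\mathbb 1\{y_t\ge0\}.\tag{1}$$
For a gross payoff $i$, the *step* $\xi_t$ is $h-\kappa+i$ if the cognitive unit acts and $h-i$ otherwise. Let $M$ bound the absolute values of all steps.

### 2.2. The environment and the prediction.

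An *environment* is a stationary ergodic sequence $(\omega_t)_{t\in\mathbb Z}$ with $\mathsf P(\omega_t=m)=w\in(0,1)$. It is *Markov* if $\omega_t$ is a function of the state of a stationary irreducible finite Markov chain.

**Notation.** For a bounded process $F_t$, which may depend on $\beta$, write
$$\langle F_t\rangle=\limsup_{\beta\to1}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf E F_t .$$
A statement about the *frequency of thinking* $\phi$ is a statement about both its upper value $\langle R_t\rangle$ and its lower value $1-\langle 1-R_t\rangle$.

Let $(\hat C,0)$ and $(\bar C,\bar I)$ be the means of $Z_t$ when the regime is held cognitive and impulsive, respectively. They depend on the environment only through $w$. The agent is *interior* if
$$\hat C+h<0<\bar C-\bar I+h.$$
This is case (K) of CR, and it implies their assumption 1. For such an agent their corollary 2 and remark 3 predict the frequency
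$$\phi^*=\frac{\bar C-\bar I+h}{\bar C-\bar I-\hat C}\tag{2}$$
and a memory centered at $X^*=\phi^*(\hat C,0)+(1-\phi^*)(\bar C,\bar I)$. By their proposition 4, thinking becomes more frequent when

- (A) $h$ rises;
- (B) $\kappa$ falls;
- (C) $r_f$ rises, provided $z>b/(b+g)$;
- (D) $l_f$ falls, provided $z>(1-b)/(2-b-g)$.

Call an environment *neutral* if $\phi=\phi^*$ for every generic interior agent.

*Interpretation.* In a neutral environment an observer who wants to predict how often the agent thinks may ignore the order of problems. Independent draws are neutral, as lemma 7 will confirm.

### 2.3. Long memory.

The *walk from $x$* is the process (1) with $\beta=1$ and starting point $x$, driven by the same problems and coins. The next two lemmas show that a long memory behaves locally like a walk. The proofs are in the appendix.

**Lemma 1.** *For an interior agent in any environment, $\limsup_t\mathsf P(|y_t|>K)\le\epsilon(K)$, where $\epsilon(K)$ does not depend on $\beta$ and tends to zero as $K\to\infty$. Moreover, $(1-\beta)y_t$ is bounded uniformly in $t$ and $\beta$, and $\lim_{\beta\to1}\limsup_t\mathsf E|(1-\beta)y_t|=0$.*

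**Lemma 2.** *Fix a generic agent, $n$ and $K$. For $\beta$ close enough to $1$ the following holds on every sample path. If $|y_t|\le K$, then the regimes in periods $t,\dots,t+n-1$ are those of a walk started in period $t$ from some $x$ with $|x|\le K+1$.*

## 3. Benchmark: a win-stay, lose-shift agent

We begin with a family of agents whose behavior can be computed in every environment. Fix $\rho_m,\rho_f\in(-\frac12,\frac12)$ and a small irrational $\zeta>0$. Set
$$\theta=(\tfrac34+\zeta,\tfrac32,\tfrac34,\tfrac14,\tfrac34,\tfrac14),\quad a=\tfrac12+\rho_m,\quad g=\tfrac12+\rho_f,\quad p=b=\tfrac12,\quad z=\zeta.\tag{3}$$
A success gives the step $\zeta$, a cognitive failure $\zeta-1$, and an impulsive failure $\zeta+1$. Near indifference, then, the agent mostly keeps his regime after a success and changes it after a failure.

The agent is generic. With $\bar\rho=w\rho_m+(1-w)\rho_f$, we have $\hat C+h\to\bar\rho-\frac12$ and $\bar C-\bar I+h\to\frac12$ as $\zeta\to0$. So he is interior for small $\zeta$, and
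$$\phi^*\to\frac12\sum_{k\ge0}\bar\rho^{\,k}.\tag{4}$$

Let $N_k$ be the number of novel problems in $k$ consecutive periods. The following proposition is proved in the appendix.

**Proposition 1.** *In any environment, agent (3) satisfies, as $\zeta\to0$,*
$$\phi=\frac12\sum_{k\ge0}\mathsf E\big[\rho_m^{\,k-N_k}\rho_f^{\,N_k}\big]+O(\zeta).\tag{5}$$

**Example 1.** Let $\omega_t$ be a symmetric two-state chain with autocorrelation $\lambda$, and let $\rho_f=-\rho_m=\rho$. The expectation in (5) is $\rho^k\lambda^{k/2}$ for even $k$ and zero for odd $k$. As $\zeta\to0$ the prediction tends to $\frac12$, whereas the frequency tends to $1/(2-2\lambda\rho^2)$.

**Theorem 1.** *In a neutral environment $N_k$ is binomial with parameters $k$ and $1-w$ for every $k$. In particular, all autocorrelations of the problems vanish, and a two-state Markov chain is neutral only if its draws are independent.*

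*Proof.* Neutrality makes the series in (4) and (5) equal on an open square of values of $(\rho_m,\rho_f)$. Both converge absolutely there. Comparing the coefficients of $\rho_m^{k-i}\rho_f^i$ gives
$$\mathsf P(N_k=i)=\binom ki(1-w)^iw^{k-i}.$$
Hence $\operatorname{Var}N_k$ is linear in $k$. Its second difference at $k\ge1$ is twice the autocovariance at lag $k$, which is therefore zero. □

## 4. Two states, reversed comparative statics

The formula (2) might fail while the directions (A)–(D) remain correct. We now show that they fail as well.

### 4.1. Nearly deterministic agents.

For small $\zeta>0$ consider two kinds of agents, both with $a=p=1-\zeta$ and $z=\zeta$.

- *Kind I* has $g=1-\zeta$ and $b=\zeta^2$.
- *Kind II* has $g=\zeta$ and $b=1-\zeta^2$.

Since $\zeta>\zeta^2/(1-\zeta+\zeta^2)$, kind I meets the proviso in (C), and kind II meets the proviso in (D).

The coins of a period are *typical* if each shows its likelier side. This has probability at least $1-5\zeta$. With typical coins, problem $\omega$ gives a step $A_\omega$ in the cognitive regime and $B_\omega$ in the impulsive one, where
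$$A_m=h-\kappa+r_m,\qquad B_m=h-r_m,$$
$$(A_f,B_f)=\begin{cases}(h-\kappa+r_f,\ h+l_f)&\text{for kind I},\\ (h-\kappa-l_f,\ h-r_f)&\text{for kind II}.\end{cases}$$
A word in the letters $m,f$, read from left to right with typical coins, thus moves the walk deterministically. The next lemma limits the damage done by exceptions.

**Lemma 3.** *Cut a sample path into blocks of length at most $N$, some of which are called clean. Suppose that over every clean block*
$$|y_{\rm end}|\le\max\{2M,\ |y_{\rm start}|-1\}.\tag{6}$$
*Call a clean block good if $|y_{\rm start}|\le2M+1$. If the blocks that are not clean have upper density at most $\eta$, then those that are not good have upper density at most $(1+NM)\eta$.*

*Proof.* The nonnegative quantity $(|y|-2M)^+$ rises by at most $NM$ over any block. It does not rise over a clean block. It falls by at least $1$ over a clean block that is not good. □

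We will use the lemma to bound pathwise frequencies almost surely. Such bounds pass to $\phi$ by Fatou's lemma.

### 4.2. The reversal.

**Proposition 2.** *Let the problems form a two-state chain that switches with probability $1-\zeta$ from either state. Let $\theta$ be generic and sufficiently close to $(1,8,5,1,5,6)$ for kind I, or to $(7,8,5,1,5,6)$ for kind II. Then the agent is interior for small $\zeta$, and*
$$\lim_{\zeta\to0}\phi=\frac12+\frac{2\kappa-4h\mp(r_f+l_f)}{4(2r_m-\kappa)},\tag{7}$$
*with the minus sign for kind I and the plus sign for kind II.*

Near these points (7) falls with $h$ and rises with $\kappa$. For kind I it falls with $r_f$, and for kind II it rises with $l_f$. So each of (A)–(D) is strictly reversed between two such agents once $\zeta$ is small.

*Proof.* Take kind I, for which $(A_f,B_f,A_m,B_m)$ is close to $(-2,7,-2,-4)$. As $\zeta\to0$, the mean steps in the two regimes tend to $(A_f+A_m)/2<0$ and $(B_f+B_m)/2>0$. So the agent is interior.

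*The walk under alternating problems.* Define
$$W=[-(A_f+B_f+A_m),\,-A_f)\approx[-3,2),$$
$$s_+=A_f+B_f+2A_m\approx1,\qquad s_-=-(A_f+B_f+A_m+B_m)\approx1.$$
The length of $W$ is $B_f+A_m\approx5$. Above $W$ the word $fm$ adds $A_f+A_m\approx-4$. Below $W$ it adds either $B_f+A_m$ or $B_f+B_m\approx3$. Repeating $fm$ therefore leads into $W$, in a time that is bounded on bounded sets of starting points.

From $x\in W$, direct substitution shows that the word $fmfm$ acts as follows.

| Start | Regimes | End |
|---|---|---|
| $x\ge0$ | $1,0,0,1$ | $x-s_-\in W$ |
| $x<0$ | $0,1,1,1$ | $x+s_+\in W$ |

The walk stays bounded, so over $n$ periods the second line is used with frequency $s_-/(s_++s_-)+O(1/n)$. The share of cognitive periods is thus
$$\frac12+\frac{s_-}{4(s_++s_-)}+O(1/n).$$
This holds uniformly over starting points $|x|\le 2M+2$ and over the first letter. Since $s_-=2\kappa-4h-r_f-l_f$ and $s_++s_-=2r_m-\kappa$, the main term is (7).

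*The machine.* Use blocks of even length $n$. Call a block clean if its problems alternate and its coins are typical. The other blocks have density at most $6n\zeta$ almost surely.

Consider two consecutive periods in a clean block. If the regime changes after either of them, then $|y|\le2M$ at the end. Otherwise $|y|$ falls by at least $1$, because $A_f+A_m<-1$ and $B_f+B_m>1$. So (6) holds.

By lemmas 2 and 3, $\phi$ differs from (7) by at most $O(1/n)+6n\zeta(1+nM)$. Let $\zeta\to0$ and then $n\to\infty$.

*Kind II.* If kind II with inhibition $h$ has steps $(A_\omega,B_\omega)$, then kind I with inhibition $\kappa-h$ has steps $(-B_\omega,-A_\omega)$. Reflection in zero thus turns one walk into the other and exchanges the regimes. Ties do not matter, since raising the starting point slightly removes them without changing a given finite string of regimes. Interiority and (6) hold by the same symmetry. Replacing $h$ by $\kappa-h$ in the formula for kind I and subtracting from $1$ gives (7). □

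*Interpretation.* Once in four periods the kind I agent meets a novel problem while close to indifference. If he thinks about it, he spends the next two periods in the impulsive regime. If he does not, he thinks for the next three. Stronger inhibition makes the first choice more common, and so produces less thinking overall.

## 5. Basic result: arbitrary comparative statics

For $0<\delta<\frac1{20}$, let $\Theta_\delta$ be the open cube of payoff vectors whose coordinates are within $\delta/3$ of
$$(1,\ 2,\ 1+2\delta,\ \tfrac12,\ \tfrac12,\ \tfrac12).$$
On this cube, for both kinds of agents, we may take $M=2$, and
$$-3\delta<B_m<0<A_m<3\delta,\qquad A_f<-\tfrac14,\qquad B_f>\tfrac14.\tag{8}$$
Simple problems move the walk slowly away from zero and preserve its regime. Novel problems bring it back.

**Notation.** Put $J=[A_f,B_f)$, $d=B_f-A_f=\kappa+l_f-r_f$ and $\alpha=B_f/d$.

The letter $f$ maps $J$ into itself, and a long run of $f$ maps any given bounded set into $J$. In either regime $f$ adds $\alpha d$ modulo $d$. We therefore regard $J$ as a circle of length $d$, on which $f$ is a rotation.

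A population of agents $\theta^1,\dots,\theta^n\in\Theta_\delta$ of the same kind is *non-resonant* if

- the six coordinates of each $\theta^k$ are linearly independent over $\mathbb Q$, and
- the numbers $1,\alpha_1,\dots,\alpha_n$ are linearly independent over $\mathbb Q$.

Almost every population is non-resonant. The same is true if the agents share five rationally independent coordinates and differ only in one of $h,\kappa,r_f,l_f$. Indeed, $\alpha$ has a nonvanishing derivative in each of these four parameters, so each rational relation excludes a null set.

The first step is to erase the past of one agent without observing him.

**Lemma 4.** *Suppose $\theta\in\Theta_\delta$ has rationally independent coordinates. For every $\eta>0$ some word maps $J$ into an arc of $J$ shorter than $\eta$.*

*Proof.* Both $\alpha$ and $(A_m-B_m)/d=(2r_m-\kappa)/d$ are irrational. Suppose a word maps $J$ into an arc of length $\ell\le d$. The empty word does so with $\ell=d$.

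If $\ell<d$, take $\ell'\in(\ell,d)$ as close to $\ell$ as desired. A suitable run of $f$ rotates the arc into $[-(1-\alpha)\ell',\alpha\ell')$. If $\ell=d$, this inclusion already holds with $\ell'=d$.

Now append $m^jf^i$, with $i$ large enough to return to $J$. By (8), $m^j$ adds $jA_m$ to nonnegative points and $jB_m$ to negative ones. Modulo $d$ and up to a common rotation, the appended word leaves $[-(1-\alpha)\ell',0)$ in place and moves $[0,\alpha\ell')$ by $j(A_m-B_m)$.

We can choose $j$ so that this displacement is arbitrarily close to $-(1-\alpha)\ell'$ modulo $d$. The left ends of the two pieces then nearly coincide. So the image lies in an arc of length arbitrarily close to $\max\{\alpha,1-\alpha\}\,\ell'$. Thus the length can be reduced by a fixed factor below $1$, and we iterate. □

The second step is to put every agent in a regime of our choice with one common word.

**Lemma 5.** *For a non-resonant population there are words $u_\tau$, $\tau\in\{0,1\}^n$, of equal length, with the following property. For every $k$ and every starting point $|x|\le2M+2$, the walk of agent $k$ is in regime $\tau_k$ after $u_\tau$.*

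*Proof.* Let $J_k$ be the circle of agent $k$. We show by induction on $k$ that some word maps each of the $n$ circles into itself, and each of the first $k$ into an arc shorter than $\frac18$. For $k=0$ take the empty word.

Suppose $u$ works for $k-1$. On $J_k$ it is a piecewise translation with finitely many pieces, so it is a translation on some open interval $E\subset J_k$. By lemma 4, some word $u'$ maps $J_k$ into an arc shorter than both $\frac18$ and $E$.

Since $\alpha_k$ is irrational, there are arbitrarily large $i$ for which $u'f^i$ maps $J_k$ into $E$. For large $i$ this word also maps every other circle into itself. Then $u'f^iu$ works for $k$.

Take the word obtained for $k=n$. By Kronecker's theorem, the multiples of $(\alpha_1,\dots,\alpha_n)$ are dense modulo $\mathbb Z^n$. By (8), the negative and the nonnegative parts of each $J_k$ are longer than $\frac14$. So a further run of $f$ moves each short arc into the part prescribed by $\tau_k$.

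Finally, prefix runs of $f$ that map $[-2M-2,2M+2]$ into every $J_k$ and make the lengths equal. □

We can now state the main result.

**Theorem 2.** *Take any non-resonant population of $n$ agents in $\Theta_\delta$, of either kind, and any targets $\phi_1,\dots,\phi_n\in[0,1]$. There is an aperiodic Markov environment in which, for all sufficiently small $\zeta$, every agent is interior and agent $k$ thinks with frequency within $15\delta$ of $\phi_k$.*

*Proof.* Let $L_0$ be the length of the words $u_\tau$. Put $L'=\lceil13\delta L\rceil$, with $L$ so large that
$$L'/4\ge ML_0+3\delta L+1,\qquad L_0+L'+1\le14\delta L.\tag{9}$$
The environment is a succession of independent blocks
$$u_\tau\,m^L f^{L'+\iota}.$$
Here $\tau_1,\dots,\tau_n,\iota\in\{0,1\}$ are independent, $\mathsf E\tau_k=\phi_k$ and $\mathsf E\iota=\frac12$. Let $N$ be the larger of the two block lengths.

The triple consisting of $\tau$, $\iota$ and the position in the block is a finite Markov chain. It is irreducible once values of $\tau$ with probability zero are discarded. It is aperiodic because the block lengths differ by one. Take its stationary version and ignore the initial incomplete block.

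By (8) and (9), the sum of $A_{\omega_t}$ over any block is at most $-1$, and the sum of $B_{\omega_t}$ is at least $1$. Hence
$$wA_m+(1-w)A_f<0<wB_m+(1-w)B_f,$$
and every agent is interior for small $\zeta$.

Call a block clean if all its coins are typical. The other blocks have density at most $5N\zeta$ almost surely. In a clean block, $|y|$ grows by at most $ML_0+3\delta L$ during $u_\tau m^L$. Each subsequent $f$ gives $|y_{t+1}|\le\max\{M,|y_t|-\frac14\}$. So (9) implies (6). By lemma 3, the blocks that are not good occupy a share of time at most $10N(1+NM)\zeta$, which is below $\delta$ for small $\zeta$.

For $\beta$ near $1$, lemma 2 says that the regimes in a good block are those of a walk from some $|x|\le2M+2$. By lemma 5 and (8), agent $k$ is then in regime $\tau_k$ throughout $m^L$. By (9), his share of cognitive periods in the block is within $14\delta$ of $\tau_k$. Block lengths are independent of $\tau$, so the time average of $\tau_k$ is $\phi_k$ almost surely. □

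*Interpretation.* A teacher gives the same exercises to a whole class. She knows the pupils' parameters, but she never sees their memories or their answers, and she cannot change the rewards. Her syllabus alone sets, separately for each pupil, how often that pupil thinks.

## 6. Independence is not necessary

Theorem 1 might suggest that only independent environments are neutral. So might the theorem of Agafonov (1968), which characterizes normal sequences as those from which no finite automaton selects a biased subsequence. But CR's machines form a much smaller class of tests than finite automata do.

Fix $w$. The *event* of a period records the regime, the problem, the acting unit and whether it succeeded. There are ten possible events. The *tally* $\mathbf k_t\in\mathbb Z_+^{10}$ counts how often each has occurred in the first $t$ periods. The walk from $x$ is at $x+v\cdot\mathbf k_t$, where $v\in\mathbb R^{10}$ lists the steps.

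Call a distribution on words of length $n$ *faithful* if, for every agent and every $x$, the final tally of the walk has the same distribution as under independent problems. An environment is faithful if each of its finite windows is. The next two lemmas are proved in the appendix.

**Lemma 6.** *Faithfulness of a distribution on words of length $n$ is equivalent to a system of linear equations whose number is bounded by a polynomial in $n$.*

**Lemma 7.** *A faithful environment is neutral. In it every generic interior agent also satisfies $\lim_{\beta\to1}\limsup_t\mathsf E|X_t-X^*|=0$.*

There are $2^n$ words and only polynomially many equations, which leaves a great deal of freedom.

**Theorem 3.** *For every $w\in(0,1)$ there are neutral Markov environments of arbitrarily small entropy rate. There is also a neutral environment of entropy rate zero, that is, one in which each problem is almost surely determined by the preceding ones.*

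*Proof.* Mixtures of faithful distributions are faithful. So are concatenations of independent faithful words, because the tally after the first word determines where the walk starts the second.

Let $\mathcal K$ be the set of stationary laws on $\{m,f\}^{\mathbb Z}$ all of whose windows are faithful. It contains the independent law. By lemma 6 it is closed in the weak topology, hence compact and metrizable.

Take $\mu\in\mathcal K$ and integers $j<n$. Impose two requirements on a distribution $\nu$ on words of length $n$:

- every subwindow is faithful;
- every subwindow of length $j$ has the same law as under $\mu$.

For fixed $j$ these are polynomially many linear equations, and the marginal of $\mu$ solves them. By Carathéodory's theorem some solution $\nu$ is supported on polynomially many words.

Concatenate independent words with law $\nu$ and shift the origin uniformly over a block. The result is a Markov environment, whose state is the current word and the position in it. It belongs to $\mathcal K$ by the first paragraph. Its entropy rate is $O(\log n/n)$. Its windows of length $j$ are within $j/n$ of those of $\mu$ in total variation. With lemma 7, this proves the first claim.

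It also shows that, for every $\epsilon>0$, the ergodic laws with entropy rate below $\epsilon$ are dense in $\mathcal K$. The entropy rate is an infimum of continuous functions, so the condition that it be below $\epsilon$ is open. The ergodic laws form a $G_\delta$ subset of the stationary laws (Parthasarathy, 1961). By Baire's theorem $\mathcal K$ contains an ergodic law of entropy rate zero, and it is neutral by lemma 7. □

## 7. Empirical implications and discussion

### 7.1. Inferring inhibition.

CR propose to infer inhibition from the observed use of the two units. Theorem 2 shows that this needs an assumption about the order of tasks. Agents who differ only in $h$, and who face the same Markov sequence, can think with almost any list of frequencies. In particular, the less inhibited of two agents can think nearly always and the other nearly never.

Alternating easy and hard tasks does not remove the difficulty, since near-alternation is the design that produces proposition 2. Independent randomization does restore formula (2) for generic interior agents, by lemma 7.

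### 7.2. Scope of the results.

All results concern CR's machine with its sharp threshold, with $t\to\infty$ before $\beta\to1$. We claim nothing about their smoothed machine at a fixed level of noise, or about the shape of the fluctuations around $X^*$.

The agents of sections 4 and 5 are nearly deterministic, and in theorem 2 the admissible $\zeta$ depends on the population. They satisfy CR's inequality for alertness although $z$ itself is small. The cube $\Theta_\delta$ has $r_m>r_f$, which CR's proposition 4 permits. The neighborhoods in proposition 2 include agents with $r_f>r_m$ and $l_f>l_m$.

## 8. Conclusions

CR's formula cannot be extended to all agents in any environment with correlated problems. Their comparative statics cannot be extended even to two-state chains, and general Markov environments can impose arbitrary rankings on suitable populations. Still, the formula holds for all generic interior agents in some environments that are completely predictable.

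Binomial counts are necessary for neutrality, and faithfulness is sufficient. We have not determined where between these two conditions the exact boundary lies.

## Appendix A. Proofs

*Proof of lemma 1.* Let $U_t$ be the step that period $t$ would produce in the cognitive regime. The product of an ergodic sequence with an independent i.i.d. sequence is ergodic. So $(U_t)$ is stationary and ergodic, with mean $\hat C+h<0$.

During a cognitive spell $y_{t+1}\le y_t+U_t$, so every such spell ends almost surely. The same holds for impulsive spells. A cognitive spell that follows an impulsive one begins below $M$. Hence, once the initial spell is over,
$$y_t\le M+\sup_{k\ge0}\sum_{j=1}^kU_{t-j}.$$
The right side is almost surely finite, and its law depends on neither $t$ nor $\beta$. The lower bound is symmetric, which gives $\epsilon(K)$.

By (1), $|(1-\beta)y_t|\le M+\beta^t|C_0-I_0+h|$. Therefore
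$$\limsup_t\mathsf E|(1-\beta)y_t|\le(1-\beta)K+M\epsilon(K).$$
Let $\beta\to1$ and then $K\to\infty$. □

*Proof of lemma 2.* A sum of $j\ge1$ steps equals $jh$ plus an integer combination of the other coordinates of $\theta$, so it is not zero. Let $c>0$ be the least absolute value of a sum of between $1$ and $n$ steps. Take $\beta$ so close to $1$ that
$$\eta=n(1-\beta)(K+nM)<\min\{1,c/3\}.$$

Relabel time so that $t=0$, and let $s$ minimize $|y_s|$ over $0\le s<n$. Define $x_s=y_s$ and $x_{j+1}-x_j=\xi_j$, using the machine's own steps. Since $|y_j|\le K+nM$, equation (1) gives $|x_j-y_j|\le\eta$. For $j\ne s$,
$$c\le|x_j-x_s|\le|y_j|+\eta+|y_s|\le2|y_j|+\eta,$$
so $|y_j|>\eta$. Thus $x_j$ and $y_j$ give the same regime for every $j<n$. It follows that $(x_j)$ is the walk from $x_0$, and $|x_0|\le K+1$. □

*Proof of proposition 1.* Write (1) as
$$y_{t+1}=y_t+j_t+\delta_t,\qquad j_t\in\{-1,0,1\},\qquad \delta_t=\zeta-(1-\beta)y_t.$$
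By lemma 1, $\delta_t$ is uniformly bounded and $\langle|\delta_t-\zeta|\rangle=0$.

Put $S_t=\lfloor y_t+\delta_t\rfloor-\lfloor y_t\rfloor$, so that $\lfloor y_{t+1}\rfloor=\lfloor y_t\rfloor+j_t+S_t$. The sum $\sum_{t<T}(\delta_t-S_t)$ is the change in the fractional part of $y$, hence bounded. Also $S_t$ is bounded, and it is negative only when $\delta_t$ is. Consequently $\langle|S_t|\rangle=\zeta$.

Let $H_t$ be the indicator that $S_t\neq0$ or that the detection coin comes up. Then $\langle H_t\rangle\le2\zeta$. Let $D_t$ be the distance from $\lfloor y_t\rfloor$ to $\{-1,0\}$, and let $F_t$ be the indicator that the acting unit fails.

If $H_t=0$, the integer part moves by $-F_t$ in the cognitive regime and by $F_t$ in the impulsive one. If $H_t=1$, it moves by at most $1+|S_t|$. In both cases
$$D_{t+1}\le D_t-F_t\mathbb 1\{D_t>0\}+2H_t+|S_t|.$$
Given the problems and the past coins, failure has probability at least $c=\frac12-\max\{|\rho_m|,|\rho_f|\}>0$. Summing over $t$ gives $\langle\mathbb 1\{D_t>0\}\rangle\le5\zeta/c$.

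Let $\chi_t$ and $\chi_t'$ be the success coins of the cognitive and the impulsive unit on problem $\omega_t$. When $D_t=H_t=0$,
$$R_{t+1}=R_t\chi_t+(1-R_t)(1-\chi_t').$$
Let $\pi_t$ be the expectation of $R_t$ given the entire sequence of problems. Then
$$\pi_{t+1}=\tfrac12+\rho_{\omega_t}\pi_t+\epsilon_t,\qquad\langle|\epsilon_t|\rangle\le(2+5/c)\zeta.$$
Without the error term this recursion has the stationary solution
$$\pi_t^\circ=\frac12\sum_{k\ge0}\rho_{\omega_{t-1}}\cdots\rho_{\omega_{t-k}}.$$
Since $|\pi_{t+1}-\pi^\circ_{t+1}|\le\frac12|\pi_t-\pi_t^\circ|+|\epsilon_t|$, we get $\langle|\pi_t-\pi_t^\circ|\rangle\le(4+10/c)\zeta$. The mean of $\pi_t^\circ$ is the series in (5). □

*Proof of lemma 6.* At most $\Lambda=(n+1)^{10}$ tallies can occur within $n$ periods. The pair $(x,v)$ affects the events only through the set $\mathcal H$ of those tallies $\mathbf k$ with $x+v\cdot\mathbf k\ge0$. Half-spaces in $\mathbb R^{10}$ have Vapnik–Chervonenkis dimension $11$. By Sauer (1972), they cut at most $(\Lambda+1)^{11}$ different subsets from $\Lambda$ points.

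For a word $u$, let $G_{\mathcal H,\mathbf k}(u)$ count the sequences of events that have problems $u$, have final tally $\mathbf k$, and in every period have the regime that $\mathcal H$ prescribes for the running tally. Given $u$, each such sequence has the same probability. That probability is a positive product of coin probabilities, determined by $\mathbf k$ and the agent.

So $\nu$ is faithful exactly when $\sum_u\nu(u)G_{\mathcal H,\mathbf k}(u)$ takes the same value as under independence, for every $\mathbf k$ and every $\mathcal H$ that arises from an agent and a starting point. These are at most $\Lambda(\Lambda+1)^{11}$ equations. □

*Proof of lemma 7.* Fix a generic interior agent and put $e_t=\mathbb 1\{\omega_t=f\}-(1-w)$. Call a uniformly bounded process $F_t$ *negligible* if
$$\lim_{n\to\infty}\ \limsup_{\beta\to1}\ \limsup_{t\to\infty}\ \mathsf E\Big|\frac1n\sum_{j<n}F_{t+j}\Big|=0.$$

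We first show that $R_te_t$ is negligible. Let $R_t^x$ be the regimes of the walk from $x$, and let $Y_n^x=\sum_{t<n}R_t^xe_t$. Under independent problems this is a martingale with increments bounded by $1$. Azuma's inequality gives
$$\mathsf P(|Y_n^x|>n^{2/3})\le2e^{-n^{1/3}/2}.$$
As $Y_n^x$ is a function of the final tally, the same bound holds in a faithful environment.

The numbers $-v\cdot\mathbf k$ cut the line into at most $\Lambda+1$ intervals, on each of which $Y_n^x$ does not depend on $x$. Hence
$$\mathsf E\sup_x|Y_n^x|\le n^{2/3}+2n(\Lambda+1)e^{-n^{1/3}/2}=o(n).$$
By lemmas 1 and 2 and stationarity, for every $K$,
$$\limsup_{\beta\to1}\ \limsup_{t\to\infty}\ \mathsf E\Big|\sum_{j<n}R_{t+j}e_{t+j}\Big|\le\mathsf E\sup_x|Y_n^x|+n\epsilon(K).$$
Letting $K\to\infty$ shows that $R_te_t$ is negligible.

Given the problems and the past coins, the mean of $Z_t$ is a function of $(R_t,\omega_t)$. Therefore
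$$Z_t-R_t(\hat C,0)-(1-R_t)(\bar C,\bar I)$$
is a bounded martingale difference plus a linear combination of $e_t$ and $R_te_t$ with constant vector coefficients. The martingale difference is negligible by orthogonality, and $e_t$ is negligible by the ergodic theorem. So the whole expression is negligible.

Replacing a bounded process by its $n$-period moving average changes its discounted average by $O(n(1-\beta))$. Thus the discounted average of a negligible process tends to zero in $L^1$ as $t\to\infty$ and then $\beta\to1$. With $\Phi_t=(1-\beta)\sum_{j<t}\beta^{t-1-j}R_j$, we obtain in this sense
$$X_t-\Phi_t(\hat C,0)-(1-\Phi_t)(\bar C,\bar I)\to0.$$
Taking the difference of the two coordinates,
$$(1-\beta)y_t-(\phi^*-\Phi_t)(\bar C-\bar I-\hat C)\to0.$$
Lemma 1 now gives $\Phi_t\to\phi^*$, and hence $X_t\to X^*$. The time averages of $\Phi_t$ and $R_t$ differ by a term that vanishes with the horizon, so $\phi=\phi^*$. □
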